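\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Weighted solutions of random $k$-SAT]{The threshold for weighted solutions of random $k$-SAT for large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F_k(n,rn)$ be a random $k$-CNF formula of density $r$. Following Gao, Liu and Xu, give a clause with $d$ true literals the weight
\[
\omega(d)\propto\begin{cases}0&d=0,\\ \lambda(1+\beta)&d=1,\\ \lambda^d&d\ge2.\end{cases}
\]
Suppose that $k$ is large, $|\ln(1+\beta)|=O(1)$ and $|\ln\lambda|\le k^{O(1)}2^{-k}$. We prove that the solutions whose weight reaches the value dominating the first moment disappear at density $(\ln2-\ep+O(\ep^{1.01}))/D$. Here $(\ln 2)/D$ is the first moment bound and $\ep$ is an explicit Poisson probability. In particular, solutions that satisfy at most half of the literal occurrences disappear at density $2^k\ln2-(k+1)\frac{\ln2}{2}-\frac12+o_k(1)$. This lies midway between the Achlioptas--Peres bound and the first moment bound, and the second moment method with a balanced clause weighting cannot pass it.
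\end{abstract}

\maketitle

\section{Introduction}

The formula $F=F_k(n,m)$ is a conjunction of $m=\lfloor rn\rfloor$ clauses of length $k$, whose $km$ literals are drawn independently and uniformly from the $2n$ literals on $n$ variables. A \emph{solution} is a satisfying assignment $\sigma\in\{0,1\}^n$, and $r_k$ denotes the satisfiability threshold. An event holds \emph{w.h.p.} if its probability tends to one as $n\to\infty$ with $k$ and $r$ fixed.

Write $d(\sigma,c)$ for the number of true literal occurrences of the clause $c$ under $\sigma$, and call $c$ \emph{critical} if $d(\sigma,c)=1$. For $\beta>-1$ and $\lambda>0$ put
\begin{equation}\label{w}
\omega(d)=\frac1Z\begin{cases}0&d=0,\\ \lambda(1+\beta)&d=1,\\ \lambda^d&d\ge2,\end{cases}
\qquad W(\sigma)=\prod_{c\in F}\omega(d(\sigma,c)),
\end{equation}
where $Z$ makes $\mu(d)=2^{-k}\binom kd\omega(d)$ a probability distribution. Let
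\[
\bar d=\sum_{d\ge1}d\,\mu(d),\qquad D=\sum_{d\ge1}\mu(d)\ln\omega(d).
\]
A weighting is \emph{balanced} if $\bar d=k/2$. For \eqref{w} this means
\begin{equation}\label{bal}
(1+\lambda)^{k-1}(1-\lambda)+(k-2)\lambda\beta=1.
\end{equation}

Achlioptas and Peres \cite{AP} applied the second moment method to a truncation of $X=\sum_\sigma W(\sigma)$, for the balanced weighting with $\beta=0$, and obtained
\begin{equation}\label{ap}
r_k\ge2^k\ln2-(k+1)\frac{\ln2}2-1-o_k(1).
\end{equation}
Gao, Liu and Xu \cite{GLX} used the parameter $\beta$ to reach the densities $2.83$, $8.09$, $18.91$, $40.81$ and $84.87$ for $k=3,\dots,7$. Hugel and Boufkhad \cite{HB} reached $2.833$ for $k=3$ in a related framework.

The number $r_k$ itself is now understood. Coja-Oghlan and Panagiotou \cite{CP} proved $r_k=2^k\ln2-(1+\ln2)/2+o_k(1)$. Ding, Sly and Sun \cite{DSS} determined $r_k$ for large $k$, and a recent preprint of Achlioptas and Vorobyev \cite{AV} does so for all $k\ge3$.

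A weighting argument, however, proves more than satisfiability. The mean of $X$ is carried by solutions with $\ln W=mD+o(n)$, and these are the solutions that it finds. We call $\sigma$ \emph{heavy} if $\ln W(\sigma)\ge mD$. For the balanced weighting with $\beta=0$, a solution is heavy exactly when it satisfies at most half of the literal occurrences. For $\lambda=1$, it is heavy when it has at least (if $\beta>0$) or at most (if $\beta<0$) $\mu(1)m$ critical clauses.

The density at which heavy solutions disappear therefore measures the room for improving \cite{AP,GLX}. By Markov's inequality it is at most $(\ln2)/D$, which for the weighting of \cite{AP} exceeds \eqref{ap} by $1+o_k(1)$. Coja-Oghlan, Kapetanopoulos and M\"uller \cite{CKM} showed that the condensation threshold of that weighted model is another lower bound for balanced satisfiability. We know of no earlier work that closes the gap.

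In this paper we close it for large $k$, for both parameters at once. Let $\xi_1,\xi_2,\xi_3$ be independent Poisson variables with means
\[
(y_1,y_2,y_3)=\kappa\cdot\big(1+\beta,\ (k-1)(1+\beta),\ k-1\big),\qquad \kappa=\frac{k2^{-k}\ln2}{D},
\]
and define
\begin{equation}\label{eps}
\ep=\PP[\xi_1=0]\Big(\min\big\{\PP[\xi_2<\xi_3],\PP[\xi_2>\xi_3]\big\}+\tfrac12\PP[\xi_2=\xi_3]\Big).
\end{equation}
This number is exponentially small in $k$ (Lemma \ref{size}).

\begin{theorem}\label{main}
For every $C\ge2$ there is $k_0$ such that the following holds whenever $k\ge k_0$, $|\ln(1+\beta)|\le C$ and $|\ln\lambda|\le k^C2^{-k}$.
\begin{enumerate}
\item[(a)] If $0<rD\le\ln2-\ep-\ep^{1.01}$, then w.h.p. $F$ has a heavy solution.
\item[(b)] If $rD\ge\ln2-\ep+\ep^{1.01}$, then w.h.p. $F$ has no solution with $\ln W\ge(1-\ep^{1.1})mD$.
\end{enumerate}
\end{theorem}

For bounded $\beta$ the positive root of \eqref{bal} has $|\ln\lambda|=O(k2^{-k})$, so the hypothesis on $\lambda$ covers the balanced weightings of \cite{GLX}. The case $\beta=0$, $\lambda=1$ gives back the theorem of \cite{CP}, which we do not use. The theorem gives no numerical bounds for small $k$.

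\begin{corollary}\label{cbal}
Let $r_k^*=2^k\ln2-(k+1)\frac{\ln2}2-\frac12$. There is $\eta_k=O(2^{-k/100})$ such that the following holds for all large $k$.
\begin{enumerate}
\item[(a)] A solution that satisfies at most half of the literal occurrences exists w.h.p. if $r<r_k^*-\eta_k$, and w.h.p. does not exist if $r>r_k^*+\eta_k$.
\item[(b)] Let $\omega\ge0$ be any balanced weighting with $\omega(0)=0$, not necessarily of the form \eqref{w}. Let $X'=\sum_\sigma\chi(\sigma,F)W(\sigma)$, where $0\le\chi\le1$ and $\E X'\ge e^{-o(n)}\E X$. If $\E[X'^2]=O(\E[X']^2)$, then $r\le r_k^*+\eta_k$.
\end{enumerate}
\end{corollary}

The constant $\frac12$ changes once $\beta$ is of order $1/k$. Let $\Phi$ be the standard normal distribution function, and put
\[
\psi=(1+\beta)\ln(1+\beta)-\beta,\qquad h=(\sqrt{1+\beta}-1)^2.
\]

\begin{corollary}\label{cgap}
Let $k\to\infty$, and let $\lambda$ be $1$ or the positive root of \eqref{bal}. Both densities in Theorem \ref{main} lie below $(\ln2)/D$ by
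\[
\begin{cases}
2^{b^2/2-b}\,\Phi\big(-|b|\sqrt{(\ln2)/2}\,\big)+o_k(1)&\text{if $\beta=b/k$ with $b$ fixed},\\[2pt]
2^{(1-h/\psi+o_k(1))k}&\text{if $\beta\ne0$ is fixed}.
\end{cases}
\]
\end{corollary}

We count locally optimal solutions, as Dubois and Boufkhad \cite{DB} and Kirousis, Kranakis, Krizanc and Stamatiou \cite{KKKS} did to prove upper bounds. Their second moment gives only an exponentially small probability of success. Boosting such a bound by concentration is an idea of Frieze \cite{Fr}, but the usual inequalities lose more than $\ep$ here. We use Marton's coupling \cite{Ma} and average its effect over many nearly orthogonal solutions, in the spirit of Chatterjee's link between chaos and superconcentration \cite{Ch}. A few clauses remain violated. We remove them by a variant of the deletion and clause replacement arguments of OpenAI \cite{OA} and Carenini \cite{Ca}, which are also used in \cite{Pa,AV}. Our variant keeps track of the weight and is proved in full.

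\section{The Second Moment Method}

Fix $C$, let $k,\beta,\lambda$ be as in Theorem \ref{main}, and write $p=2^{-k}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $C$. We write $\tO(x)$ for a quantity of absolute value at most $2^{o_k(1)k}x$, uniformly in $\beta$ and $\lambda$. The symbol $o(\cdot)$ refers to $n\to\infty$. Since $n$ is large in terms of $k$, factors $e^{o(n)}$ are absorbed in the exponential error terms. Throughout this section
\begin{equation}\label{range}
|rD-\ln2|\le2\ep .
\end{equation}

Let $N(\sigma)$ be the number of critical clauses and $M(\sigma)$ the number of true literal occurrences. For a solution $\sigma$,
\begin{equation}\label{lin}
\ln W(\sigma)-mD=\big(N(\sigma)-\mu(1)m\big)\ln(1+\beta)+\big(M(\sigma)-\bar dm\big)\ln\lambda .
\end{equation}
Also $\omega(1)=1+\beta+\tO(p)$, and $\omega(d)=1+\tO(p)$ for $d\ge2$.

\medskip
{\bf Unstable Variables.}
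Under $\sigma$, a literal occurrence has
\begin{itemize}
\item \emph{role 1} if it is true and its clause has $d=1$;
\item \emph{role 2} if it is false and its clause has $d=1$;
\item \emph{role 3} if it is true and its clause has $d=2$.
\end{itemize}
Put $s=1$ if $\beta\ge0$ and $s=-1$ otherwise. Call $(x_0,x_1,x_2,x_3)$ \emph{unstable} if $x_1=0$ and either $s(x_3-x_2)>0$, or $x_3=x_2$ and $x_0=0$. A variable is unstable under $\sigma$ if this holds when $x_0$ is its value and $x_i$ is its number of occurrences in role $i$.

Suppose that an unstable variable of a solution is not repeated in any clause. Flipping it gives another solution and changes $N$ by $x_3-x_2$. So the flip increases $(sN,\sum_v\sigma_v)$ lexicographically. If $\xi_0$ is an independent fair bit, then $\ep$ is the probability that $(\xi_0,\xi_1,\xi_2,\xi_3)$ is unstable.

\begin{lemma}\label{size}
We have $D=p(1+k\psi)+\tO(p^2)$ and $\ep=p^{a+o_k(1)}$, where
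\[
a=\frac{1+\beta+(k-1)h}{1+k\psi},\qquad \Omega(1)\le a\le1+o_k(1).
\]
If the means $y_i$ are changed by at most $x\in[\ep,\ep^{0.3}]$, then the probability of instability is $\ep(1+\tO(x))$, and $\E[\xi_1+\xi_2+\xi_3;\ \text{unstable}]=\tO(\ep)$.
\end{lemma}

\begin{proof}
For a uniform clause, $D=\E[\omega\ln\omega-\omega+1]$, which gives the first formula. Hence every $y_i$ lies between $\Omega(1)$ and $O(k^2)$. By Markov's inequality,
\[
\ep\le e^{-y_1}\E(1+\beta)^{(\xi_3-\xi_2)/2}=e^{-y_1-\kappa(k-1)h}.
\]
Conversely, $\PP[\xi_2=\xi_3]$ is $e^{-\kappa(k-1)h}$ times the probability that two independent Poisson variables of mean $\sqrt{y_2y_3}$ coincide. The latter probability is $\Omega(1/k)$. This proves the formula for $\ep$. The bounds on $a$ follow from $\Omega(\psi)\le h\le\psi$ and $|\beta|=O(\sqrt\psi)=O((1+k\psi)/\sqrt k)$.

For the last assertion, discard the event $\xi_1+\xi_2+\xi_3>k^3$, which has probability at most $e^{-k^3}$. The probability of every other outcome changes by a factor $1+\tO(x)$.
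\end{proof}

In particular $p=\tO(\ep)$ and $\Omega(n/k)\le mp\le n$, and any fixed positive power of $\ep$ outweighs a factor $\tO(1)$.

\medskip
{\bf The Calculations for Pairs.}
Let $\sigma$ and $\tau$ differ on a set $\Delta$ of $\delta n$ variables, and put $\rho=1-2\delta$. Call the pair \emph{close} if $\delta\le\ep^{0.9}$ and \emph{orthogonal} if $|\rho|\le\ep^{0.45}$. For a uniform clause $c$ write $d_\sigma=d(\sigma,c)$, and let
\[
f=\E[\omega(d_\sigma)\omega(d_\tau)],\qquad g=\E\sqrt{\omega(d_\sigma)\omega(d_\tau)} .
\]
By Fourier expansion on $\{0,1\}^k$, both are polynomials in $\rho$ with nonnegative coefficients, and $f$ has constant term $1$.

If $d_\sigma,d_\tau\le2$, then at least $k-4$ literals are false under both assignments. So
\begin{equation}\label{both}
\PP[d_\sigma,d_\tau\le2]\le k^4\big((1-\delta)/2\big)^{k-4},
\end{equation}
which is $\tO(p^2)$ when $\rho\le1/k$. Since $f-1=\E[(\omega(d_\sigma)-1)(\omega(d_\tau)-1)]$, we get
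\begin{equation}\label{f}
r\ln f\le\tO\big((1-\delta)^{k-4}+p\big),\qquad\text{and}\quad r\ln f\le\tO(p|\rho|)\ \text{ if }|\rho|\le1/k .
\end{equation}
The second bound holds because $|f-1|$ is at most $k|\rho|$ times its value at $\rho=1/k$.

Next, $1-g=\frac12\E(\sqrt{\omega(d_\sigma)}-\sqrt{\omega(d_\tau)})^2$. Keep only the clauses with exactly one occurrence from $\Delta$ and at most one other true literal. This gives
\begin{align}
r(1-g)&\ge(1-o_k(1))\,rkp\,\delta(1-\delta)^{k-1}\big(1+\beta+(k-1)h\big)\nonumber\\
&=(1-o_k(1))\,\delta(1-\delta)^{k-1}\ln(1/\ep).\label{g}
\end{align}
In particular,
\begin{equation}\label{g2}
\binom n{\delta n}g^m\le\big(\tO(\ep)/\delta\big)^{\delta n}\le e^{\tO(n\ep)}\qquad(\delta\le k^{-2}).
\end{equation}

\begin{lemma}\label{gap}
The expected number of pairs that are neither close nor orthogonal and satisfy $W(\sigma),W(\tau)\ge e^{mD-n\ep}$ is at most $\exp(-n\ep^{0.9}/3)$.
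\end{lemma}

\begin{proof}
By Markov's inequality and \eqref{range}, the expected number at distance $\delta n$ is at most each of
\[
e^{4n\ep}\binom n{\delta n}g^m\qquad\text{and}\qquad e^{7n\ep-n\rho^2/2}f^m .
\]
We use the first bound for $\delta\le\delta_0$, where $\delta_0=\delta_0(C)$ is a small constant.
\begin{itemize}
\item For $\ep^{0.9}<\delta\le k^{-2}$, it is at most $e^{-n\ep^{0.9}}$ by \eqref{g2}.
\item For $k^{-2}<\delta\le1/k$, it is $e^{-\Omega(k\delta n)}$ by \eqref{g}.
\item For $1/k<\delta\le\delta_0$, we have $r(1-g)=\Omega(1)$ because $g$ decreases in $\delta$ on $[0,1/2]$. So the bound is $e^{-\Omega(n)}$ if $\delta_0$ is small enough.
\end{itemize}
For $\delta>\delta_0$ we use the second bound. By \eqref{f}, $r\ln f$ is at most $2^{-\Omega(k)}$ if $\rho>1/k$, and at most $\tO(p)$ otherwise. As $\rho^2>\ep^{0.9}$, the bound is at most $e^{-0.4n\rho^2}$ in both cases. Now sum over the distances.
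\end{proof}

Fix $\Delta$, choose $\sigma$ uniformly, and obtain $\tau$ by flipping $\Delta$. Draw $m$ independent clauses whose density, relative to a uniform clause, is proportional to
\begin{enumerate}
\item[(i)] $\omega(d_\sigma)$ or $\sqrt{\omega(d_\sigma)\omega(d_\tau)}$, if the pair is close;
\item[(ii)] $\omega(d_\sigma)\omega(d_\tau)$, if the pair is orthogonal.
\end{enumerate}
The \emph{pattern} is the array of truth values of all $km$ literals under $\sigma$ and $\tau$.

\begin{lemma}\label{occ}
There is a set of \emph{regular} patterns, of probability at least $1-\exp(-n\ep^{0.9})$, such that the following holds conditionally on any regular pattern.

In case (i), $\sigma$ has at most $\ln n$ unstable variables with probability at most $\exp(-n\ep+\tO(n\ep^{1.4}))$.

In case (ii), at most $n\ep^{0.9}$ clauses have $d_\sigma,d_\tau\le2$, and the probability that neither assignment has an unstable variable is at most $\exp(-2n\ep+\tO(n\ep^{1.4}))$.
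\end{lemma}

\begin{proof}
A \emph{class} $U$ is the complement of $\Delta$ in case (i), and is $\Delta$ or its complement in case (ii). The normalizing constants are $1+\tO(p)$, and the densities are $O(1)$. On clauses with $d_\sigma\le2$, the density equals $\omega(d_\sigma)(1+\tO(p))$ outside a set of uniform measure $\tO(p\ep^{0.9})$. The exceptional clauses are those that meet $\Delta$ in case (i), and those with $d_\tau\le2$ in case (ii). So the expected number of occurrences from $U$ with role $i$ under $\sigma$ is $|U|(y_i+\tO(\ep^{0.9}))$. In case (ii) the same holds for $\tau$.

Call the pattern regular if each of these numbers is within $n\ep^{0.4}$ of $|U|y_i$ and, in case (ii), at most $n\ep^{0.9}$ clauses have $d_\sigma,d_\tau\le2$. Each role count is a sum of independent terms bounded by $k$, with total variance $\tO(n)$. The last count is binomial with mean $\tO(np)$, by \eqref{both}. The inequalities of Bernstein and Chernoff give the stated probability.

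Given the pattern, $\sigma$ is uniform. Independently of $\sigma$, the variables at the $km$ positions are independent, and each is uniform in $\Delta$ or in its complement. Sort the positions by class and by their roles under $\sigma$ and $\tau$. Replace the number of positions of each kind by an independent Poisson number with the same mean. For an upper bound this costs a factor polynomial in $n$, and it makes the variables independent. By Lemma \ref{size}, each variable in a class is now unstable under $\sigma$ with probability $\ep+\tO(\ep^{1.4})$. This proves the bound in case (i), since there are $e^{o(n)}$ choices for the exceptional variables.

In case (ii) it remains to bound the probability that a variable is unstable under both assignments. Suppose first that none of its occurrences has a role under both. Given the value of the variable, the two events then concern independent counts, so this case has probability $O(\ep^2)$. On the other hand, given the role counts under $\sigma$, each counted occurrence has a role under $\tau$ with probability $\tO(\ep^{0.9})$. So the remaining case has probability $\tO(\ep^{1.9})$, by Lemma \ref{size}. Hence a variable is unstable under at least one of the assignments with probability $2\ep+\tO(\ep^{1.4})$.
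\end{proof}

\medskip
{\bf The Second Moment of Locally Optimal Solutions.}
For the rest of this section let
\begin{equation}\label{r}
\gamma=\ep^{1.05},\qquad rD=\ln2-\ep-\gamma,\qquad L=\lfloor\gamma n\rfloor .
\end{equation}
Choose integers $m_1,\dots,m_k$ with sum $m$ and $|m_d-\mu(d)m|\le1$. Call $\sigma$ \emph{admissible} if it has the following three properties.
\begin{enumerate}
\item[(A1)] Exactly $m_d$ clauses have $d$ true literals, for $d=1,\dots,k$.
\item[(A2)] No variable is unstable.
\item[(A3)] Whenever $\tau$ differs from $\sigma$ on a set $\Delta$ with $|\Delta|\le n\ep^{1.15}$, at most $n\ep^{1.1}$ clauses meet $\Delta$ and have $\min(d_\sigma,d_\tau)\le1$, and the variables of $\Delta$ have at most $n\ep^{1.1}/p$ occurrences in all.
\end{enumerate}
Property (A1) implies $\ln W(\sigma)=mD+o(n)$. Two assignments are \emph{separated} if they are orthogonal and at most $n\ep^{0.9}$ clauses have $d_\sigma,d_\tau\le2$. A formula is \emph{rich} if it has at least $e^{\gamma n/2}$ pairwise separated admissible assignments.

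\begin{lemma}\label{rich}
The formula $F$ is rich with probability at least $\exp(-n\ep^{1.3})$.
\end{lemma}

\begin{proof}
Let $Y$ be the number of admissible assignments. We first show that
\begin{equation}\label{first}
\E Y\ge\exp\big(\gamma n-\tO(n\ep^2)\big).
\end{equation}
A uniform $\sigma$ satisfies (A1) with probability $e^{-mD+o(n)}$. Given (A1), there are $m_1$, $(k-1)m_1$ and $2m_2$ occurrences in the three roles, and they fall on independent uniform variables. These totals differ by an amount bounded in $n$ from $ny^*$, where
\[
y^*=r\big(\mu(1),(k-1)\mu(1),2\mu(2)\big)=(y_1,y_2,y_3)+\tO(\ep).
\]

Take Poisson means $y'$ within $\ep^{0.9}$ of $y^*$. By Lemma \ref{size}, conditioning on stability shifts the mean of $(\xi_1,\xi_2,\xi_3)$ by $\tO(\ep)$, and the shift is continuous in $y'$. By Brouwer's theorem, some $y'=y^*+\tO(\ep)$ has conditional mean exactly $y^*$. Give the $n$ variables independent Poisson counts with means $y'$. All are stable with probability $\exp(-n\ep+\tO(n\ep^2))$. Given this, the totals take the prescribed values with probability $e^{-o(n)}$, by the local limit theorem. The Poisson counts conditioned on their totals have the law of the true counts. Hence (A2) has conditional probability at least $\exp(-n\ep-\tO(n\ep^2))$.

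For (A3), fix $\Delta$ and use the density $\omega(d_\sigma)$. The two counts in (A3) are determined by the pattern. They are binomial, with means $\tO(n\ep^{1.15})$ and $\tO(n\ep^{1.15}/p)$. So one of them is too large with probability at most $\exp(-n\ep^{1.1})$. By Lemma \ref{occ} and a union bound over $\Delta$, the expected number of assignments with (A1) and (A2) but not (A3) is at most
\[
2^ne^{-mD+\tO(n\ep^{1.15})}\Big(e^{-n\ep^{1.1}-n\ep}+e^{-n\ep^{0.9}}\Big)\le e^{\gamma n-n\ep^{1.1}/2}.
\]
This proves \eqref{first}.

Now consider a close admissible pair. Call a clause \emph{shared} if it has at least two occurrences from $\Delta$ and $\min(d_\sigma,d_\tau)\le2$. Suppose that $v\in\Delta$ lies in no shared clause. Both assignments are solutions, so $v$ has no occurrence in role 1 under either. Its occurrences in roles 2 and 3 are exchanged between $\sigma$ and $\tau$, and its value is flipped. Then $v$ is unstable under one of them, contrary to (A2). Therefore the number $K$ of occurrences from $\Delta$ in shared clauses is at least $\delta n$.

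The number $K$ is determined by the pattern. For $\delta>0$ put $z=\delta^{-0.4}$. Under the density $\sqrt{\omega(d_\sigma)\omega(d_\tau)}/g$,
\[
\E z^K\le\Big(1+\tO(p)\sum_{j\ge2}(k\delta z)^j\Big)^m\le e^{\delta n},
\qquad\text{so}\quad\PP[K\ge\delta n]\le(e\delta^{0.4})^{\delta n}.
\]
By \eqref{g2} and Lemma \ref{occ}, the expected number of admissible pairs at distance $\delta n$ is at most
\[
e^{\gamma n+\tO(n\ep^{1.4})}\big(\tO(\ep)\delta^{-0.6}\big)^{\delta n}+e^{\tO(n\ep)-n\ep^{0.9}}\le e^{\gamma n+\tO(n\ep^{1.4})}.
\]
Here we used $\delta\ln(x\delta^{-0.6})\le x^{5/3}$. The same bound holds for $\delta=0$.

For orthogonal pairs, $f^m\le\exp(\tO(n\ep^{1.45}))$ by \eqref{f}. By Lemma \ref{occ}, the expected number of admissible orthogonal pairs is at most $\exp(2\gamma n+\tO(n\ep^{1.4}))$, and those that are not separated contribute $o(1)$. Lemma \ref{gap} covers all other pairs. So, if $Y'$ counts the ordered admissible pairs that are not separated, including the diagonal, then
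\[
\E[Y^2]\le e^{2\gamma n+\tO(n\ep^{1.4})},\qquad \E Y'\le e^{\gamma n+\tO(n\ep^{1.4})}.
\]

By the inequalities of Paley--Zygmund and Markov, we have both $Y\ge\E Y/2$ and $Y'\le e^{4\gamma n/3}$ with probability at least $e^{-\tO(n\ep^{1.4})}-e^{-\gamma n/4}\ge e^{-n\ep^{1.3}}$. In that event Tur\'an's theorem gives at least $Y^2/Y'\ge e^{\gamma n/2}$ pairwise separated admissible assignments.
\end{proof}

\medskip
{\bf An Enhanced Method: Coupling and Repair.}
For any assignment $\sigma$, let $u(\sigma)$ be the number of violated clauses, and put
\[
P(\sigma)=|N(\sigma)-\mu(1)m|+p\,|M(\sigma)-\bar dm| .
\]
Let $G$ be a sequence of $L$ independent uniform $2$-clauses, independent of $F$. These short clauses form a reserve that we shall spend on the violated clauses of $F$.

\begin{lemma}\label{couple}
With probability at least $0.9$, some assignment satisfies $G$ and has $u+P\le n\ep^{1.09}$ in $F$.
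\end{lemma}

\begin{proof}
Let $F^*=(c_1,\dots,c_m)$ be a random formula conditioned to be rich, independent of $G$. We first construct an assignment for $F^*$, and then couple $F^*$ with $F$.

\emph{The assignment.} Fix $F^*$ and a family of at least $e^{\gamma n/2}$ pairwise separated admissible assignments. Two assignments both satisfy a uniform $2$-clause with probability $\frac9{16}(1+(2\rho+\rho^2)/9)$, and $\ln(4/3)<1/2$. So, by the second moment method, some member of the family satisfies $G$ with probability at least $\exp(-L\ep^{0.45})$. Let $\sigma$ be a member that violates the fewest clauses of $G$. By the bounded differences inequality, w.h.p. it violates at most $2L\ep^{0.225}$ of them.

W.h.p. $G$ is satisfiable \cite{CR}. Its graph is subcritical, so the squared component sizes sum to $n/(1-2\gamma)+o(n)$ in probability \cite{JL}. Isolated vertices contribute $ne^{-2\gamma}+o(n)$, so w.h.p. the other components contribute at most $5L$. On each component that contains a clause violated by $\sigma$, replace $\sigma$ by a solution of $G$. The result $\tau$ satisfies $G$. By Cauchy--Schwarz it differs from $\sigma$ in at most $(10L^2\ep^{0.225})^{1/2}\le n\ep^{1.15}$ variables. By (A3), $u(\tau)+P(\tau)\le4n\ep^{1.1}$ in $F^*$. If one of these likely events fails, define $\tau$ arbitrarily.

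For a $k$-clause $c$ put $\phi(c)=\PP_G[d(\tau,c)\le1]$. A fixed assignment violates at most $2L\ep^{0.225}$ clauses of $G$ with probability $o(1)$. So two independent copies of $G$ w.h.p. select different, and hence separated, members of the family. By (A3) and \eqref{both}, for every rich $F^*$,
\begin{equation}\label{phi}
\sum_{t=1}^m\phi(c_t)^2\le2n\ep^{0.9},\qquad \E_c[\phi(c)^2]=\tO(p^2),
\end{equation}
where $\E_c$ averages over a uniform clause.

\emph{The coupling.} Let $z_t$ be the density of $c_t$ given $c_1,\dots,c_{t-1}$, relative to a uniform clause. Put
\[
I_t=\E_c[z_t\ln z_t],\qquad e_t=\E_c(1-z_t)_+,\qquad q_t=\big(1-1/z_t(c_t)\big)_+ .
\]
By the chain rule for relative entropy and Lemma \ref{rich}, $\sum_t\E I_t\le n\ep^{1.3}$. We have $\E[q_t\mid c_1,\dots,c_{t-1}]=e_t$. The inequality $z\ln z-z+1\ge(z-1)^2/(2\max(1,z))$ gives
\[
\E[q_t^2\mid c_1,\dots,c_{t-1}]\le2I_t,\qquad e_t^2\le\E_c(1-z_t)_+^2\le2I_t .
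\]

Given $F^*$, treat the indices $t$ independently. With probability $q_t$, put $t$ in a set $R$ and draw $c_t'$ from the density $(1-z_t)_+/e_t$. Otherwise let $c_t'=c_t$. Given $(c_j,c_j')_{j<t}$, the clause $c'_t$ has density $\min(z_t,1)+(1-z_t)_+=1$. So $F=(c_1',\dots,c_m')$ is a uniform formula, independent of $G$. By Cauchy--Schwarz and \eqref{phi},
\begin{align*}
\E\sum_{t\in R}\phi(c_t)&=\E\sum_tq_t\phi(c_t)\le\big(2n\ep^{1.3}\cdot2n\ep^{0.9}\big)^{1/2}=2n\ep^{1.1},\\
\E\sum_{t\in R}\phi(c_t')&\le\tO(p)\,\E\sum_{t:\,e_t>0}\frac{q_t}{e_t}\sqrt{2I_t}\le\tO(p)\sqrt{2mn\ep^{1.3}}=\tO(n\ep^{1.15}),\\
kp\,\E|R|&\le kp\sqrt{2mn\ep^{1.3}}=\tO(n\ep^{1.15}).
\end{align*}
Replacing $c_t$ by $c_t'$ changes $u(\tau)+P(\tau)$ by at most
\[
\mathbf 1\{d(\tau,c_t)\le1\}+\mathbf 1\{d(\tau,c_t')\le1\}+kp .
\]
Since $G$ is independent of $(F^*,F,R)$, the expectation of $u(\tau)+P(\tau)$ in $F$ is $O(n\ep^{1.1})$. Markov's inequality completes the proof.
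\end{proof}

\begin{lemma}\label{repair}
At the density \eqref{r}, w.h.p. $F$ has a solution $\sigma$ with $P(\sigma)\le n\ep^{1.05}$.
\end{lemma}

\begin{proof}
Let $T(\sigma)\le L$ be the length of the longest initial segment of $G$ that $\sigma$ satisfies. The \emph{score} of $\sigma$ is $\min\{T(\sigma),L-P(\sigma)\}$. Let $V_j$ be the largest score of an assignment with $u\le j$, or $0$ if no such assignment has positive score.

Define $V_j^t$ in the same way after deleting the $t$th clause $c_t$ of $F$, keeping the targets $\mu(1)m$ and $\bar dm$. The deletion changes $P$ by at most $1+kp\le2$ and does not increase $u$. So $V_j-V_j^t\le2$. We claim that
\begin{equation}\label{mom}
\E\big[(V_j^t-V_j)_+^{50}\big]=\tO(p),\qquad\text{uniformly in $j$ and $t$.}
\end{equation}

An assignment attaining $V_j^t$ can be chosen independently of $c_t$. If it makes at least two literals of $c_t$ true, then restoring $c_t$ costs at most $kp$. Hence
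\begin{equation}\label{t1}
\PP[V_j^t-V_j>kp]\le(k+1)p .
\end{equation}

For larger differences, condition on the formula without $c_t$. For an integer $i\ge0$, let $S_i$ be the set of its assignments with $u\le j$ and score at least $i$. These sets decrease with $i$, and $S_i$ is determined by the first $i$ clauses of $G$. Let $\theta_i$ be the fraction of the $2n$ literals that are false throughout $S_i$. Put $I=\lfloor V_j^t\rfloor$, and let $\ell\ge1$ be an integer.

Suppose that $I\ge\ell$ and $\theta_{I-\ell}\ge x$. After the first time $i$ with $\theta_i\ge x$, the sets then stay nonempty for $\ell$ more steps. At each of these steps, the next clause of $G$ is false throughout $S_i$ with probability at least $x^2$. Therefore
\[
\PP[I\ge\ell,\ \theta_{I-\ell}\ge x]\le e^{-\ell x^2}.
\]
If $V_j^t-V_j>\ell+3$, then $I\ge\ell$ and $c_t$ is false throughout $S_{I-\ell}$. As $c_t$ is independent of this set,
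\begin{equation}\label{t2}
\PP[V_j^t-V_j>\ell+3]\le\E[\theta_{I-\ell}^k;\,I\ge\ell]\le\int_0^\infty kx^{k-1}e^{-\ell x^2}dx\le(k/\ell)^{k/2}.
\end{equation}
For $\ell\ge4k$ and large $k$, the right side is at most $p(4k/\ell)^{52}$. Now \eqref{t1} and \eqref{t2} give \eqref{mom}.

If $V_{j+1}>V_j$, then an assignment attaining $V_{j+1}$ violates exactly $j+1$ clauses. Deleting any one of them leaves its score unchanged. So
\[
(j+1)(V_{j+1}-V_j)^{50}\le\sum_t(V_j^t-V_j)_+^{50}.
\]
By \eqref{mom} and Jensen's inequality, $\E[V_{j+1}-V_j]\le\tO(1)\,(n/(j+1))^{1/50}$. Summing up to $J=\lfloor n\ep^{1.09}\rfloor$, we get
\[
\E[V_J-V_0]\le\tO\big(n\ep^{1.09\cdot0.98}\big)\le L/10 .
\]
Lemma \ref{couple} gives $\E V_J\ge0.9(L-n\ep^{1.09})$. Hence $\E V_0\ge L/2$.

By the Efron--Stein inequality and \eqref{mom},
\[
\E\operatorname{Var}(V_0\mid G)\le\sum_t\E(V_0-V_0^t)^2=O(m).
\]
Let $\mathcal B$ be the event that $F$ has no solution with $P\le L$. It is independent of $G$, and on it $V_0=0$. Thus $\E\operatorname{Var}(V_0\mid G)\ge\PP[\mathcal B](\E V_0)^2$, and $\PP[\mathcal B]=O(m/L^2)\to0$.
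\end{proof}

\section{Use of the Method}

We pass between densities by keeping a uniformly random subset of the clauses, of linear size. The result is again a uniform random formula. For an assignment chosen before the deletion, the averages $N/m$ and $M/m$ change by $o(1)$ in probability.

\begin{proof}[Proof of Theorem \ref{main}(b)]
By the last remark, we may take $rD=\ln2-\ep+\ep^{1.01}$ and exclude solutions $\sigma$ with $\ln W(\sigma)\ge mD-n\ep^{1.1}$.

Let $b_v$ be the number of positive occurrences of the variable $v$ minus the number of negative ones. Then $\E b_v^4\to3(kr)^2+kr$, and different variables are asymptotically independent. By Chebyshev's inequality, w.h.p. $\sum_vb_v^4\le4n(kr)^2$. Also w.h.p. at most $\ln n$ variables are repeated in a clause, and no pair as in Lemma \ref{gap} exists.

Assume these events, and suppose that $\sigma$ exists. Starting from $\sigma$, flip unstable variables that are not repeated in any clause, one at a time, for as long as possible. The process terminates, stays among solutions, and never decreases $N\ln(1+\beta)$. While the distance from $\sigma$ is at most $2n\ep^{0.9}$, H\"older's inequality bounds the change in $M\ln\lambda$ by
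\[
|\ln\lambda|\,(2n\ep^{0.9})^{3/4}\Big(\sum_vb_v^4\Big)^{1/4}=\tO\big(n\ep^{0.675}p^{1/2}\big)\le n\ep^{1.1}.
\]
So the process cannot move to a distance greater than $n\ep^{0.9}$: the first such step would produce a pair as in Lemma \ref{gap}. It therefore ends at a solution with $\ln W\ge mD-2n\ep^{1.1}$ and at most $\ln n$ unstable variables. By Lemma \ref{occ} with $\Delta=\emptyset$, the expected number of such solutions is at most
\[
2^ne^{-mD+2n\ep^{1.1}}\Big(e^{-n\ep+\tO(n\ep^{1.4})}+e^{-n\ep^{0.9}}\Big)\le e^{-n\ep^{1.01}/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
We apply Lemma \ref{repair} to a slightly stronger weighting, with $C+1$ in place of $C$. Let $s'=1$ if $\lambda\ge1$ and $s'=-1$ otherwise, and put
\[
\ln(1+\beta')=\ln(1+\beta)+s\ep^{1.03},\qquad \ln\lambda'=\ln\lambda+s'p^{1.04}.
\]
The derivative of $(\mu(1),\bar d)$ with respect to $(\ln(1+\beta),\ln\lambda)$ is the covariance matrix of $(\mathbf 1_{d=1},d)$ under $\mu$. Its diagonal entries are of orders $kp$ and $k$, and its off-diagonal entry is $\tO(p)$. The differential of $D$ is $\ln(1+\beta)$ times that of $\mu(1)$, plus $\ln\lambda$ times that of $\bar d$. So the new weighting has $D'=D(1+\tO(\ep^{1.03}))$, and $\ep'=\ep(1+\tO(\ep))$ by Lemma \ref{size}. Its density $r'$ from \eqref{r} satisfies $r'D>\ln2-\ep-\ep^{1.01}$.

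At density $r'$, Lemma \ref{repair} gives w.h.p. a solution with
\[
s\big(N-\mu(1)m\big)\ge n\ep^{1.035},\qquad
s'p\big(M-\bar dm\big)=\alpha np^{1.04}+O(n\ep^{1.05}),
\]
where $\Omega(1)\le\alpha\le O(k)$.

If $|\beta|\ge1/k$, then the first term on the right of \eqref{lin} is positive and at least $\Omega(n\ep^{1.035}/k)$, while the second is $\tO(n\ep^{1.04})$. If $|\beta|<1/k$, then $\ep=p^{1+o_k(1)}$ by Lemma \ref{size}. In that case $s'(M-\bar dm)>0$, and both terms are nonnegative. So the solution is heavy in either case. The inequalities for $N$ and $M$ hold with a margin linear in $n$, so the solution is w.h.p. still heavy after we pass to a smaller density.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cbal}]
Take $\beta=0$ and write the root of \eqref{bal} as $\lambda=e^{-2x}$, so that $x=p+\tO(p^2)$. Then
\[
e^{-D}=Z\lambda^{-k/2}=\cosh^kx-pe^{kx}=1-p-kp^2/2+\tO(p^3).
\]
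Hence $D=p+(k+1)p^2/2+\tO(p^3)$ and $\ep=e^{-\kappa}/2=p/2+\tO(p^2)$. Both densities in Theorem \ref{main} are therefore $r_k^*+O(p^{0.01})$, which proves (a).

For (b), let $r>r_k^*+\eta_k$. Theorem \ref{main}(b) gives $\zeta=\zeta(k)>0$ such that w.h.p. no solution has $M\le(k/2+\zeta)m$. For any balanced weighting, the assignments with larger $M$ contribute an exponentially small fraction of $\E X$, by Hoeffding's inequality. Removing them from $X'$ leaves a variable $X''\le X'$ with $\E X''\sim\E X'$. So
\[
\frac{\E[X']^2}{\E[X'^2]}\le(1+o(1))\,\PP[X''>0]\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cgap}]
The gap is $(1+o_k(1))\ep/D$. For fixed $\beta\ne0$, apply Lemma \ref{size}, in which $a\to h/\psi$. For $\beta=b/k$ we have $D\sim p$ and $y_1=(k+b-b^2/2)\ln2+o_k(1)$. The variable $\xi_2-\xi_3$ has mean $(b+o_k(1))k\ln2$ and variance $(2+o_k(1))k^2\ln2$. Now apply the central limit theorem in \eqref{eps}.
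\end{proof}

For $\beta=b/k$, the limiting gap between the first moment bound and the threshold for heavy solutions is as follows, to two decimals.
\begin{center}
\begin{tabular}{cccccccc}
$b$&$-2$&$-1$&$0$&$1$&$2$&$3$&$4$\\
\hline
gap&$1.91$&$0.79$&$0.50$&$0.20$&$0.12$&$0.11$&$0.15$
\end{tabular}
\end{center}

\end{document}
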